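\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{hyp}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\def\E{\mathbb{E}}
\def\d{\mathrm{d}}
\def\T{\mathrm{T}}
\def\one{\mathbf{1}}
\def\cK{\mathcal{K}}
\def\cO{\mathcal{O}}
\def\cC{\mathcal{C}}
\def\eps{\varepsilon}
\newcommand\X[1]{\boldsymbol{X_{#1}}}

\begin{document}

\title{Worst-Case Feedback Disturbances in Unimolecular Stochastic Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A disturbance acting on a deterministic system gains nothing from observing the state. We ask what it gains on a stochastic reaction network. The networks considered are stable, time-invariant and unimolecular, with disturbed inflows and a scalar nonnegative linear output. An exact Bounded Real Lemma is obtained first. It shows that feedback leaves the gain unchanged and multiplies the intrinsic noise term by a factor $\kappa$, computable from a Riccati equation. This factor is then studied when the output is a single species and the reactions are single-molecule inflows, degradations, conversions and catalytic productions. If every catalyst lies on every path from the inputs to the output, then $\kappa\le73$, whatever the size of the network and its rates. Otherwise, provided that all species degrade, $\kappa$ is unbounded over the rates. The optimal constant is $2$ for networks without catalysis and $\zeta(3/2)\approx2.612$ for cascades. Without catalysis, a two-sided fluctuation inequality known for a single birth-death species is shown to hold for every species of the network.
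\end{abstract}

\section{Introduction}

Stochastic reaction networks describe populations whose members are too few for randomness to be averaged out \cite{AK}. Inside a cell, such a network is driven by rates which themselves fluctuate. When the kinetics are unimolecular and the inflow rates evolve independently of the network, the output variance splits into an intrinsic part and a filtered extrinsic part \cite{Paulsson,HP}. In terms of stationary coefficients of variation, this gives
\begin{equation}\label{eq:open}
  \eta_z^2\le\eta_w^2+\sigma^2,
\end{equation}
where $\eta_z$ refers to the output, $\eta_w$ to the inputs, and $\sigma$ is the value of $\eta_z$ under constant inputs. The argument breaks down as soon as the rest of the cell reacts to the state of the network.

A natural framework for unknown inputs is the $H_\infty$ theory of reaction networks proposed by Briat and Khammash \cite{BK}. Their disturbances enter the propensities and are allowed to depend on the current molecular counts. For a deterministic system this permission is immaterial, since any feedback can be replaced by the signal that it generates. In a reaction network, however, a disturbance can wait for a spontaneous fluctuation and then reinforce it. The objective of this paper is to determine how much it gains by doing so, and how the answer depends on the structure of the network. This question does not seem to have been asked before.

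The closest earlier result is due to Hilfinger, Norman, Vinnicombe and Paulsson \cite{HNVP}, who derived constraints on small motifs embedded in arbitrary networks. For one species with mean $\bar x$, produced at an arbitrary rate $w$ and linearly degraded, their covariance identity and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:hnvp}
  \left|\eta_z^2-1/\bar x\right|\le\eta_z\eta_w.
\end{equation}
This uses the fact that $w$ produces the measured species directly. Other results valid under general feedback limit noise suppression in terms of signalling rates \cite{LVP}, or exclude the simultaneous suppression of noise in all components. The latter property was conjectured in \cite{Yan}, proved for unit births in \cite{RKH,And1}, and proved for geometric bursts but disproved for general ones in \cite{And2}. These works do not bound the amplification of noise across a multi-step network. On the control side, $H_\infty$ theory is well developed for deterministic positive systems \cite{TL} and for diffusions with multiplicative noise \cite{HiPr}. Neither setting includes a noise variance that is linear in the state and in the input.

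We first give an exact Bounded Real Lemma for stable unimolecular networks with a scalar nonnegative output. The $L_2$-gain of such a network is infinite, and an $L_1$ term has to be added to the inequality stated in \cite{BK}. We compute its optimal coefficient. In stationarity, the result replaces \eqref{eq:open} by
\begin{equation}\label{eq:closed}
  \eta_z^2\le\eta_w^2+\kappa\sigma^2,
\end{equation}
which holds under arbitrary feedback and in which $\kappa$ cannot be decreased.

We then consider a single output species in a network built from the four standard types of first-order reactions \cite{GLO}. The main result is a dichotomy. If no catalyst can be bypassed on the way from the inputs to the output, then $\kappa\le73$ for every network size and all stable rates. If one can, and all species degrade, then suitable rates make $\kappa$ arbitrarily large.

Finally, we find the optimal constants for two classes. Without catalysis, \eqref{eq:hnvp} holds unchanged for every species, with any number of intermediates, cycles and inputs, and the optimal constant is $2$. For cascades of catalytic and conversion steps, such as transcription, export, translation and maturation, it is $\zeta(3/2)$.\\

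\noindent\textbf{Notations.} The symbols $\le$ and $\preceq$ denote the entrywise and the semidefinite orders. The vectors $e_i$ form the natural basis, $\one$ is the vector of ones, and $\zeta$ is the Riemann zeta function. The norm and inner product of $L_2(0,\infty)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For an integrable $g$, we write $\hat g$ for its Laplace transform and $T_g$ for the causal convolution with $g$ on $L_2(0,\infty)$.\\

\noindent\textbf{Outline.} Section \ref{sec:prel} introduces the model and Section \ref{sec:brl} the Bounded Real Lemma. The dichotomy is proved in Section \ref{sec:struct} and the optimal constants are obtained in Section \ref{sec:sharp}.

\section{Preliminaries}\label{sec:prel}

\subsection{Unimolecular networks with disturbed inflows}

Consider $d$ species $\X{1},\ldots,\X{d}$, a disturbance $w\in\mathbb{R}^p_{\ge0}$, and finitely many reactions with stoichiometric vectors $\nu_k$ and constant rates $\rho_k>0$. Each reaction is either an inflow, with $\lambda_k(x,w)=\rho_kw_l$ for some $l$ and $\nu_k\ge0$, or has a single reactant, with $\lambda_k(x,w)=\rho_kx_i$ for some $i$ and $\nu_k+e_i\ge0$. We write
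\[
  \sum_k\nu_k\lambda_k(x,w)=Ax+Ew,\qquad z=c^{\T}X,\qquad c\ge0,
\]
so that $A$ is Metzler and $E\ge0$. The following is assumed throughout.

\begin{hyp}\label{hyp:main}
The matrix $A$ is Hurwitz. With $M:=-A^{-1}\ge0$, the vectors $\bar x:=ME\one$, $v:=M^{\T}c$ and $\pi:=E^{\T}v$ have positive entries, and $c^{\T}\bar x=1$.
\end{hyp}

Positivity only excludes species that are never produced, and species or inputs that cannot influence the output. The last condition fixes the unit of $z$ and gives $\sum_l\pi_l=1$. Thus $\pi_l$ is the share of the mean output due to input $l$. We set
\[
  \Pi:=\diag(\pi),\qquad |w|_\pi^2:=w^{\T}\Pi w,\qquad B:=E\Pi^{-1/2}.
\]
The Euclidean norm used in \cite{BK} is covered: it becomes a multiple of $|\cdot|_\pi$ when each input is measured in units of its own static gain.

\begin{define}
A disturbance is \emph{admissible} if, for some filtration $(\mathcal F_t)$, it is nonnegative and predictable, the reactions fire one at a time with intensities $\lambda_k(X(t^-),w(t))$, and $\E|X(0)|^2+\E\int_0^T|w|^2\d t<\infty$ for all $T$. It is \emph{exogenous} if its whole path is $\mathcal F_0$-measurable. It is \emph{stationary} if the law of $(X(t),w(t))$ does not depend on $t$ and $\E w=\one$. In that case, we set
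\[
  \eta_z^2:=\Var(z),\qquad \eta_w^2:=\sum_l\pi_l\Var(w_l).
\]
\end{define}

An admissible disturbance may depend on the entire past of the network and on any unmodelled species. Arbitrary positive input means can be absorbed in the rates. In stationarity $\E X=\bar x$ and $\E z=1$, so all the variances above are squared coefficients of variation. Since the propensities are linear, localization and Gronwall's inequality justify Dynkin's formula for quadratic functions.

\subsection{Impulse responses and moment equations}

Define $(\cO x)(t):=c^{\T}e^{At}x$ and
\[
  h_i:=\cO e_i,\qquad g_i:=h_i/v_i,\qquad f_l:=\cO Ee_l/\pi_l,\qquad f:=\sum_l\pi_lf_l .
\]
The functions $g_i$, $f_l$ and $f$ are probability densities. We also need
\[
  \phi(\omega):=\sum_l\pi_l|\hat f_l(\mathrm i\omega)|^2=|c^{\T}(\mathrm i\omega I-A)^{-1}B|^2,\qquad \cK:=\sum_l\pi_lT_{f_l}T_{f_l}^*.
\]
Clearly $\phi\le\phi(0)=1$ and $0\preceq\cK\preceq I$. In particular, the mean dynamics have $H_\infty$-norm one.

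For $w\equiv\one$, the stationary covariance $\Sigma$ solves
\begin{equation}\label{eq:lyap}
  A\Sigma+\Sigma A^{\T}+D=0,\qquad D:=\sum_k\lambda_k(\bar x,\one)\nu_k\nu_k^{\T},
\end{equation}
and the \emph{intrinsic noise} is
\begin{equation}\label{eq:sigma}
  \sigma^2:=c^{\T}\Sigma c=\sum_k\lambda_k(\bar x,\one)\|\cO\nu_k\|^2>0.
\end{equation}

We will repeatedly use the Schur test. If $Z$ is symmetric and Metzler, and $y$ has positive entries, then
\begin{equation}\label{eq:schur}
  Z\preceq\diag\big((Zy)_a/y_a\big),
\end{equation}
because the difference has the quadratic form $\frac12\sum_{a,b}Z_{ab}y_ay_b(x_a/y_a-x_b/y_b)^2$.

\section{$H_\infty$ Analysis under Feedback Disturbances}\label{sec:brl}

This section expresses the advantage of a feedback disturbance through a Riccati equation. We first collect the properties of that equation, and then state the Bounded Real Lemma.

\subsection{The Riccati equation}

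For $\theta<1$, let $P_\theta$ be the symmetric solution of
\begin{equation}\label{eq:ric}
  A^{\T}P+PA+cc^{\T}+\theta PBB^{\T}P=0
\end{equation}
for which $A+\theta BB^{\T}P$ is Hurwitz. It exists by the deterministic Bounded Real Lemma when $0<\theta<1$, and by LQ theory when $\theta<0$ \cite{ZDG}. In those two cases, $x^{\T}P_\theta x$ is respectively the maximum and the minimum over $u\in L_2$ of $\|\cO x+\sum_l\sqrt{\pi_l}\,T_{f_l}u_l\|^2-\theta^{-1}\|u\|^2$. Completing the square yields
\begin{equation}\label{eq:op}
  P_\theta=\cO^*(I-\theta\cK)^{-1}\cO,
\end{equation}
which also holds for $\theta=0$. Hence $P_\theta$ is positive semidefinite and nondecreasing in $\theta$.

The next lemma uses positivity. Its first part follows the probabilistic reading of Riccati equations in Wiener-Hopf theory \cite{Rogers}. Its second part is an explicit instance of the diagonal storage functions of \cite{TL}.

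\begin{lemma}\label{lem:pos}
Let $W:=\diag(v_i/\bar x_i)$.
\begin{enumerate}
\item[(a)] The limit $P_1:=\lim_{\theta\uparrow1}P_\theta$ exists and solves \eqref{eq:ric} with $\theta=1$. We have $P_\theta\ge0$ and $P_\theta\bar x\le v$ for $0\le\theta\le1$, and $P_\theta\preceq W$ for all $\theta\le1$.
\item[(b)] $A^{\T}W+WA+cc^{\T}+WBB^{\T}W\preceq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $\cK$ has a nonnegative kernel and also acts on bounded functions. Expanding \eqref{eq:op} in powers of $\theta\in[0,1)$ gives $P_\theta\ge0$. Since $T_{f_l}^*1=1$, we have
\[
  (1-\cK1)(t)=\int_t^\infty f(s)\d s=(\cO\bar x)(t).
\]
Therefore $\sum_{n<m}\cK^n\cO\bar x=1-\cK^m1\le1$ for all $m$, and $(P_\theta\bar x)_i\le\int h_i=v_i$. By \eqref{eq:schur}, $P_\theta\preceq W$. Monotonicity in $\theta$ gives the rest of (a).

The matrix in (b) is symmetric and Metzler. As $W\bar x=v$ and $BB^{\T}v=E\one$, it maps $\bar x$ to $-c-WE\one+c+WE\one=0$. The claim follows from \eqref{eq:schur}.
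\end{proof}

The first identity below is the entropy formula of Mustafa and Glover \cite{MG}, and the second comes from a further term of the same expansion. Like \eqref{eq:op}, both only require that $A$ be Hurwitz and that $\phi\le1$.

\begin{lemma}\label{lem:ent}
Let $0<\theta<1$ and define
\begin{equation}\label{eq:ell}
  \ell_m:=-\frac1{2\pi}\int_{\mathbb R}\omega^m\log(1-\theta\phi)\,\d\omega=\sum_{n\ge1}\frac{\theta^n}{2\pi n}\int_{\mathbb R}\omega^m\phi^n\d\omega,\qquad m=0,2.
\end{equation}
Then $\theta\tr(B^{\T}P_\theta B)=\ell_0$. If $B$ is a single column and $c^{\T}B=0$, then we also have
\[
  B^{\T}P_\theta AB\le0,\qquad \theta(AB)^{\T}P_\theta AB=\ell_2+\ell_0^3/3 .
\]
\end{lemma}
\begin{proof}
The function
\[
  R(s):=\det\big(I-\theta B^{\T}P_\theta(sI-A)^{-1}B\big)=\frac{\det(sI-A-\theta BB^{\T}P_\theta)}{\det(sI-A)}
\]
has no zero or pole in the closed right half-plane, and $R(\infty)=1$. The return difference identity associated with \eqref{eq:ric} gives $|R(\mathrm i\omega)|^2=1-\theta\phi(\omega)$. By Poisson's formula,
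\[
  -\log R(s)=-\frac1{2\pi}\int_{\mathbb R}\frac{s}{s^2+\omega^2}\log(1-\theta\phi)\,\d\omega,\qquad s>0.
\]
Multiplying by $s$ and letting $s\to\infty$ proves the first claim.

In the second case $\phi=O(\omega^{-4})$, so the right-hand side equals $\ell_0/s-\ell_2/s^3+o(s^{-3})$. Let $m_n:=\theta B^{\T}P_\theta A^nB$, so that $R(s)=1-\sum_{n\ge0}m_ns^{-n-1}$. Comparing coefficients gives
\[
  m_0=\ell_0,\qquad m_1=-m_0^2/2,\qquad m_2+m_0m_1+m_0^3/3=-\ell_2 .
\]
Finally, multiplying \eqref{eq:ric} by $\theta B^{\T}$ on the left and by $AB$ on the right gives $\theta(AB)^{\T}P_\theta AB=-m_2-m_0m_1$.
\end{proof}

\subsection{An exact Bounded Real Lemma}

\begin{remark}
No inequality $\E\int_0^Tz^2\d t\le\gamma^2\E\int_0^T|w|_\pi^2\d t$ can hold for all disturbances. Indeed, take $X(0)=0$ and $w\equiv\eps\one$. Since $X$ is integer-valued, $z^2\ge c_{\min}z$, where $c_{\min}$ is the smallest positive entry of $c$. Hence $\E z(t)^2\ge c_{\min}\eps\int_0^tf$, whereas $|w|_\pi^2=\eps^2$. The gain inequality in the Bounded Real Lemma of \cite{BK} is therefore missing a term, the reason being that the value function does not vanish at $x=0$.
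\end{remark}

The following result identifies a suitable term and its optimal coefficient. Let
\[
  \beta_\theta:=\tr(P_\theta D),\qquad K_\theta:=\theta\,\Pi^{-1}E^{\T}P_\theta .
\]
Combining \eqref{eq:lyap} and \eqref{eq:ric}, we get
\begin{equation}\label{eq:excess}
  \beta_\theta=\sigma^2+\theta\tr(B^{\T}P_\theta\Sigma P_\theta B).
\end{equation}

\begin{theorem}[Bounded Real Lemma]\label{th:brl}
Let Assumption \ref{hyp:main} hold, and let $\gamma>0$, $\theta=\gamma^{-2}$ and $\beta\in\mathbb R$.
\begin{enumerate}
\item[(a)] There exists $b\in\mathbb R^p$ with $\one^{\T}b\le\beta$ such that
\begin{equation}\label{eq:brl}
  \E\int_0^Tz^2\d t\le\gamma^2\,\E\int_0^T|w|_\pi^2\d t+\E\int_0^Tb^{\T}w\,\d t
\end{equation}
for all $T$ and all admissible $w$ with $X(0)=0$, if and only if $\gamma\ge1$ and $\beta\ge\beta_\theta$.
\item[(b)] For $\gamma\ge1$, the supremum of $\eta_z^2-\gamma^2\eta_w^2$ over stationary disturbances is $\beta_\theta$. For $\gamma>1$, it is attained by the nonnegative feedback $w=\one+K_\theta(X-\bar x)$.
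\item[(c)] For $\gamma\ge1$, the same supremum over exogenous stationary disturbances is $\sigma^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\gamma\ge1$ and write $\sum_k\lambda_k(x,w)\nu_k^{\T}P_\theta\nu_k=\alpha^{\T}x+\alpha_0^{\T}w$, where $\alpha,\alpha_0\ge0$. Set
\[
  V(x):=x^{\T}P_\theta x+\alpha^{\T}Mx,\qquad b_\theta:=\alpha_0+E^{\T}M^{\T}\alpha .
\]
Then $V\ge0$ on the state-space, $V(0)=0$ and $\one^{\T}b_\theta=\beta_\theta$. By \eqref{eq:ric},
\begin{equation}\label{eq:diss}
  \sum_k\lambda_k(x,w)\big(V(x+\nu_k)-V(x)\big)=-(c^{\T}x)^2+\gamma^2|w|_\pi^2+b_\theta^{\T}w-\gamma^2|w-K_\theta x|_\pi^2 .
\end{equation}
Dynkin's formula proves the sufficiency in (a).

Conversely, assume \eqref{eq:brl}. Take $w\equiv s\one$, use $\E z^2\ge(\E z)^2$, and let $T\to\infty$ and then $s\to\infty$. This gives $\gamma\ge1$. For $\gamma>1$ and $\eps>0$, consider
\begin{equation}\label{eq:worst}
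  w(t)=K_\theta X(t^-)+\eps(\one-K_\theta\bar x).
\end{equation}
Lemma \ref{lem:pos} gives $K_\theta\ge0$ and $K_\theta\bar x\le\theta\one$, so $w\ge0$. The closed loop is a branching process with immigration and bounded offspring. It is subcritical because $A+EK_\theta$ is Hurwitz. Its second moments are therefore bounded, it has a stationary law with finite second moments, and $\E X(t)\to\eps\bar x$, $\E w(t)\to\eps\one$. Averaging \eqref{eq:diss} over a long horizon and comparing with \eqref{eq:brl} yields
\[
  \eps\beta_\theta-\gamma^2\eps^2|\one-K_\theta\bar x|_\pi^2\le\eps\one^{\T}b .
\]
Dividing by $\eps$ and letting $\eps\to0$ gives $\beta\ge\beta_\theta$. If $\gamma=1$, then \eqref{eq:brl} holds for every larger $\gamma$, and we let $\theta\uparrow1$.

For (b), apply Dynkin's formula to $(x-\bar x)^{\T}P_\theta(x-\bar x)$ in stationarity. Using \eqref{eq:ric}, we find that, for every $\theta\le1$ of either sign,
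\begin{equation}\label{eq:stat}
  \theta(\eta_z^2-\beta_\theta)=\eta_w^2-\E|w-\one-K_\theta(X-\bar x)|_\pi^2 .
\end{equation}
This gives the upper bound, with equality for \eqref{eq:worst} when $\eps=1$ and $\gamma>1$. The same feedbacks satisfy $\eta_z^2-\eta_w^2\ge\beta_\theta$, which settles the case $\gamma=1$ as $\theta\uparrow1$.

Statement (c) is the classical bound \eqref{eq:open}. By variation of constants, $z(t)-1$ is the sum of a decaying initial term, of $\sum_l\pi_l(f_l*(w_l-1))(t)$, and of an integral against the compensated reaction counts. The second term has second moment at most $\eta_w^2$ by Jensen's inequality. The third is orthogonal to the first two, which are $\mathcal F_0$-measurable, and its variance tends to $\sigma^2$. Equality holds for $w\equiv\one$.
\end{proof}

The threshold $\gamma=1$ is already forced by constant inputs. Observing the state thus leaves the gain unchanged, and its whole effect is on the noise term.

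\begin{define}
The \emph{feedback factor} of the network is $\kappa:=\beta_1/\sigma^2$. By Theorem \ref{th:brl}, it is the smallest constant for which \eqref{eq:closed} holds for all stationary disturbances.
\end{define}

The following estimate shows that $\kappa$ is large when spontaneous fluctuations outlast the response to the input.

\begin{lemma}\label{lem:low}
Let $C(t):=c^{\T}e^{At}\Sigma c$ and $q:=\sigma^{-2}\int_0^\infty f(t)C(t)\d t$. Then $\kappa\ge1/(1-q^2)$.
\end{lemma}
\begin{proof}
The linear functional $[Z]:=\sigma^{-2}\tr(\cO^*Z\cO D)$ is nonnegative on positive semidefinite operators, and satisfies $[I]=1$ and $[T_f]=[T_f^*]=q$. Applying it to $\sum_l\pi_l(T_{f_l}-qI)(T_{f_l}-qI)^*$ gives $[\cK]\ge q^2$. By the spectral theorem and Jensen's inequality,
\[
  \beta_\theta/\sigma^2=[(I-\theta\cK)^{-1}]\ge(1-\theta q^2)^{-1},\qquad0<\theta<1.
\]
It remains to let $\theta\uparrow1$.
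\end{proof}

\section{Structural Bounds on the Feedback Factor}\label{sec:struct}

The objective of this section is to decide, from the reaction graph alone, whether $\kappa$ remains bounded as the rates vary.

\subsection{Preliminaries}

\begin{hyp}\label{hyp:elem}
The output is a single species, $z=X_j/\bar x_j$, and each reaction has one of the forms
\[
  \emptyset\to\X{a},\qquad \X{a}\to\emptyset,\qquad \X{a}\to\X{b},\qquad \X{a}\to\X{a}+\X{b}.
\]
In the last form, $b=a$ is allowed and $a$ is called a \emph{catalyst}.
\end{hyp}

The last two forms define the edges $a\to b$ of a graph. A species produced by an inflow is an \emph{entry}. A \emph{bottleneck} is a species that lies on every path from an entry to $j$, endpoints included. In particular, $j$ is a bottleneck.

For any species $i$, Duhamel's formula gives the first-passage decomposition
\[
  (e^{At})_{ba}=r_{ba}(t)+\int_{[0,t]}(e^{A(t-s)})_{bi}\,\mu_{a}(\d s).
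\]
Here $r_{ba}\ge0$ is computed with species $i$ deleted, and vanishes if every path from $a$ to $b$ visits $i$. The measure $\mu_a$ is nonnegative, and taking $b=i$ shows that its mass is $M_{ia}/M_{ii}$. Hence
\begin{equation}\label{eq:passage}
  M_{ba}\ge M_{bi}M_{ia}/M_{ii},
\end{equation}
with equality if every path from $a$ to $b$ visits $i$. If $i$ is a bottleneck, then each $f_l$ is the convolution of $g_i$ with a probability measure, and we obtain
\begin{equation}\label{eq:neck}
  \bar x_j=\frac{M_{ji}}{M_{ii}}\bar x_i,\qquad \bar x_iv_i=M_{ii},\qquad \phi(\omega)\le|\hat g_i(\mathrm i\omega)|^2,\qquad \cK\preceq T_{g_i}T_{g_i}^* .
\end{equation}

Write $A=Q^{\T}+N$, where $N_{ba}$ is the rate of $\X{a}\to\X{a}+\X{b}$. Then $Q$ generates the motion of a single molecule under conversion and degradation, and it is Hurwitz since $Q^{\T}\le A$. Let $\Delta:=\diag(\bar x)$. Flux balance at each species gives $D=-Q^{\T}\Delta-\Delta Q$, so that \eqref{eq:lyap} is solved by
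\begin{equation}\label{eq:split}
  \Sigma=\Delta+\int_0^\infty e^{At}D'e^{A^{\T}t}\d t\ge0,\qquad D':=N\Delta+\Delta N^{\T}.
\end{equation}

We will also use the following consequence of Beckner's inequality. The argument is the one behind the R\'enyi entropy power inequalities of \cite{BC}.

\begin{lemma}\label{lem:beck}
Every square-integrable probability density $g$ satisfies $\sum_{n\ge1}\|g^{*n}\|^2/n\le3\|g\|^2$.
\end{lemma}
\begin{proof}
For conjugate exponents $1<s\le2\le s'$, the Fourier transform with kernel $e^{-2\pi\mathrm i\xi t}$ has norm $(s^{1/s}/s'^{1/s'})^{1/2}$ from $L_s$ to $L_{s'}$ \cite{Beckner}. Take $s'=2n$. Then $s^{2n-1}\le e$, and H\"older's inequality gives $\|g\|_{L_s}^{2n}\le\|g\|^2$. By Plancherel's theorem, $\|g^{*n}\|^2\le\sqrt{e/(2n)}\,\|g\|^2$. We use this for $n\ge2$ and note that $1+\sqrt{e/2}\,(\zeta(3/2)-1)<3$.
\end{proof}

\subsection{Networks whose catalysts are bottlenecks}

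\begin{theorem}\label{th:bounded}
Let Assumptions \ref{hyp:main} and \ref{hyp:elem} hold. If every catalyst is a bottleneck, then $\kappa\le73$.
\end{theorem}
\begin{proof}
Let $\cC$ consist of the catalysts and of $j$. Let $\xi$ be the killed Markov chain generated by $Q$, all functions being zero after killing. We write $\mathbf P$ and $\mathbf E$ for the finite measure on its paths, and the associated integral, obtained from the initial measure $m:=E\one+N\bar x$. This is the vector of mean birth rates. Since $-Q^{\T}\bar x=m$, the occupation measure of $\xi$ is $\bar x$. Define
\[
  Y:=\sup\{v_{\xi_s}:\xi_s\in\cC\},\qquad \Upsilon:=\mathbf E\,Y^2,\qquad \varsigma:=\min_{i\in\cC}\|g_i\|^2,
\]
with $Y=0$ if $\cC$ is never visited. We will show that
\begin{equation}\label{eq:two}
  \Upsilon\varsigma\le4\sigma^2\qquad\textnormal{and}\qquad\Sigma\preceq6\Upsilon W^{-1}.
\end{equation}
These two estimates imply the result. Indeed, $P_\theta W^{-1}P_\theta\preceq P_\theta$ by Lemma \ref{lem:pos}, and $\ell_0\le3\varsigma$ by \eqref{eq:ell}, \eqref{eq:neck} and Lemma \ref{lem:beck}. For $0<\theta<1$, \eqref{eq:excess} and Lemma \ref{lem:ent} then give
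\[
  \beta_\theta-\sigma^2\le6\Upsilon\,\theta\tr(B^{\T}P_\theta B)=6\Upsilon\ell_0\le18\Upsilon\varsigma\le72\sigma^2 .
\]

\emph{Step 1: the first estimate.} The vector $h=(h_a)$ satisfies $\dot h=Qh+N^{\T}h$. For fixed $t$, the process
\[
  Z^t_s:=h_{\xi_s}(t-s)+\int_0^s\big(N^{\T}h(t-u)\big)_{\xi_u}\d u,\qquad0\le s\le t,
\]
is thus a martingale, and $Z^t_s\ge h_{\xi_s}(t-s)\ge0$. We add its squared initial value to its quadratic variation and integrate over $t$. With $\delta_a$ the degradation rate of species $a$, this gives
\[
  \int_0^\infty\mathbf E(Z^t_t)^2\d t=\sum_a(m_a+\delta_a\bar x_a)\|h_a\|^2+\sum_{a\ne b}\bar x_aQ_{ab}\|h_b-h_a\|^2=\sigma^2,
\]
by \eqref{eq:sigma}. On the other hand,
\[
  Y^2\varsigma\le\sup_s\|h_{\xi_s}\|^2=\sup_s\int_s^\infty h_{\xi_s}(t-s)^2\d t\le\int_0^\infty\sup_{s\le t}(Z_s^t)^2\d t .
\]
Doob's inequality yields $\Upsilon\varsigma\le4\sigma^2$.

\emph{Step 2: two lower bounds on $\Upsilon$.} The vector $\psi:=c+N^{\T}v=-Qv$ is nonnegative and supported on $\cC$. Hence $v_a$ is the mean of $\Theta:=\int_0^\infty\psi_{\xi_s}\d s$ for the chain started at $a$. As in Meyer's energy inequality \cite{DM}, the Markov property gives
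\[
  \mathbf E\,\Theta^2=2\,\mathbf E\int_0^\infty\psi_{\xi_s}v_{\xi_s}\d s\le2\,\mathbf E[Y\Theta],
\]
so that $\mathbf E\,\Theta^2\le4\Upsilon$. The middle expression equals $2\sum_a\bar x_a\psi_av_a\ge v^{\T}D'v$.

Next, for $i\in\cC$, we have $(-Q^{-1})_{ii}\le M_{ii}=\bar x_iv_i$. Hence
\[
  \mathbf P(\xi\textnormal{ visits }i)=\bar x_i/(-Q^{-1})_{ii}\ge1/v_i,
\]
and so $\Upsilon\ge v_i$. Stopping $\xi$ when it reaches $\cC$ shows that $v$ attains its maximum on $\cC$. We have proved that
\begin{equation}\label{eq:ups}
  v^{\T}D'v\le4\Upsilon,\qquad v\le\Upsilon\one .
\end{equation}

\emph{Step 3: the second estimate.} As $A^{\T}v=-c\le0$, we have $e^{A^{\T}t}v\le v$. So \eqref{eq:split} gives $\Sigma v\le\Delta v+y$, where $y:=MD'v$. For $i\in\cC$, \eqref{eq:passage} and \eqref{eq:neck} yield
\[
  y_i/\bar x_i\le y_j/\bar x_j=v^{\T}D'v\le4\Upsilon .
\]
The vector $u:=5\Upsilon\bar x-y$ therefore satisfies $u_i\ge v_i\bar x_i$ on $\cC$. For $a\notin\cC$, we have $(N^{\T}v)_a=0$, and thus $(-Au)_a\ge-(N\Delta v)_a$. It follows that
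\[
  -\sum_{b\notin\cC}A_{ab}u_b\ge\sum_{i\in\cC}\big(A_{ai}u_i-N_{ai}\bar x_iv_i\big)\ge0 .
\]
Principal submatrices of $A$ are Metzler and Hurwitz, so $u\ge0$ outside $\cC$ as well. Together with \eqref{eq:ups}, this gives $\Sigma v\le6\Upsilon\bar x$. The Schur test \eqref{eq:schur} completes the proof of \eqref{eq:two}.
\end{proof}

The theorem allows conversion modules of any size between catalysts, as well as positive feedback loops arbitrarily close to instability. The constant $73$ has not been optimized.

\subsection{Networks in which a catalyst can be bypassed}

If a catalyst can be bypassed, it can be made to generate slow fluctuations that dominate the noise while contributing little to the mean. The disturbance then reinforces them through the fast bypass.

\begin{theorem}\label{th:unbounded}
Let Assumptions \ref{hyp:main} and \ref{hyp:elem} hold, and assume that every species has a degradation reaction. If some catalyst is not a bottleneck, then $\kappa$ is unbounded over the positive rates for which $A$ is Hurwitz, the output being always normalized by its mean.
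\end{theorem}
\begin{proof}
By Lemma \ref{lem:low}, it suffices to make $q$ tend to one. Since $q$ is continuous in the rates as long as $A$ is Hurwitz and $\bar x_j>0$, some rates may be taken to be zero.

Let $\X{i}\to\X{i}+\X{k}$ be a reaction whose catalyst is not a bottleneck. Let $F$ be the set of species from which $j$ can be reached without visiting $i$, and let $S\ni i$ be its complement. Then $F$ contains $j$ and an entry. Edges from $S$ to $F$ exist, and all of them start at $i$. Every species of $S$ reaches $i$ within $S$.

Call a reaction \emph{feeding} if it produces a species of $S$ from an input or from a reactant in $F$. A simple path from an input to $i$ uses exactly one feeding reaction. We start from fixed rates such that the degradation rate of each species exceeds the sum of its catalytic rates. Let $\tau\downarrow0$ and $\eps:=\tau^{3/2}$, and modify the rates as follows.
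\begin{itemize}
\item \emph{Case $k\in S$.} The edge $i\to k$ is a loop or lies on a cycle in $S$. Increase its rate until the strongly connected component of $i$ in $A_{SS}$ has Perron root $-\tau$. Multiply the feeding rates by $\eps$.
\item \emph{Case $k\in F$.} Give the catalytic reaction the rate $1/\eps$, the degradation of $i$ the rate $\tau$, and all other reactions with reactant $i$ the rate zero. Multiply the feeding rates by $\eps^2$, and use the coordinates $X_a/\eps$ for $a\in S$. This change of coordinates does not affect $q$.
\end{itemize}

In both cases, the rows of $E$ indexed by $S$ are $O(\eps)$, and $A=A_\tau+O(\eps)$, where $A_\tau$ is obtained by deleting the feeding reactions. The matrices $A_\tau$ are block-triangular and converge as $\tau\downarrow0$. They have the simple eigenvalue $-\tau$, and their other eigenvalues have real part at most $-2\alpha$ for some fixed $\alpha>0$. The left eigenvector for $-\tau$ vanishes on $F$, and its entry $i$ has a positive limit. Entry $j$ of the right eigenvector also has a positive limit, because $i$ reaches $j$ in the limiting graph. Perturbation of a simple eigenvalue now gives, uniformly in $t\ge0$,
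\begin{equation}\label{eq:slow}
  e^{At}=uy^{\T}e^{-\tau't}+O(e^{-\alpha t}),\qquad\tau'=\tau+O(\eps),\qquad y^{\T}E\one=O(\eps),
\end{equation}
where $u$ and $y$ are bounded, and $u_j$ and $y_i$ are bounded away from zero. In particular, $A$ is Hurwitz for small $\tau$, and
\[
  e^{At}E\one=O(\eps e^{-\tau't}+e^{-\alpha t}).
\]
Since $\eps/\tau\to0$, we have $\bar x=O(1)$. The bypass keeps $\bar x_j$ away from zero, so the densities $f$ form a tight family.

We claim that $D=O(1)$ and $y^{\T}Dy/\tau\to\infty$. In the first case, all the rates are bounded, which gives $D=O(1)$. The block $S$ is fed at a rate of order $\eps$, and $(-A_{SS}^{-1})_{ia}$ is of order $1/\tau$ for every $a\in S$. Hence $\bar x_i$ is of order $\eps/\tau=\tau^{1/2}$, and so is the contribution of the degradation of $i$ to $y^{\T}Dy$.

In the second case, the species of $S\setminus\{i\}$ receive nothing from $i$, and the degradation flux of $i$ equals its production flux. Every reaction that changes a species of $S$ thus has mean propensity $O(\eps^2)$, while its jump is $O(1/\eps)$. The other reactions have bounded jumps and bounded mean propensities, so $D=O(1)$. The degradation flux of $i$ is of order exactly $\eps^2$, so its contribution to $y^{\T}Dy$ is of order one. This proves the claim.

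Substituting \eqref{eq:slow} in the integral formula for $\Sigma$, we get
\[
  \bar x_j^2\,C(t)=\int_0^\infty e_j^{\T}e^{A(t+s)}De^{A^{\T}s}e_j\,\d s=u_j^2\,\frac{y^{\T}Dy}{2\tau'}\,e^{-\tau't}+O(1).
\]
Therefore $C(t)/C(0)\to1$ uniformly on bounded intervals. Since $|C(t)|\le C(0)=\sigma^2$ and the densities $f$ are tight, $q\to1$.
\end{proof}

When all species degrade, Theorems \ref{th:bounded} and \ref{th:unbounded} show that the supremum of $\kappa$ over the rates is either at most $73$ or infinite, and that a graph test decides which. For instance, a protein translated from a single form of its transcript falls in the first case, however many processing and folding steps there are. A protein translated from two alternatively spliced forms falls in the second.

\section{Optimal Constants for Conversion Networks and Cascades}\label{sec:sharp}

We now specialize to two classes covered by Theorem \ref{th:bounded}, for which the best bound can be computed.

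\subsection{Conversion networks}

In the absence of catalysts, \eqref{eq:split} gives $\Sigma=\Delta$ and $\sigma^2=1/\bar x_j$, in agreement with the Poisson stationary law of such networks \cite{GLO}.

\begin{theorem}\label{th:conv}
Let Assumptions \ref{hyp:main} and \ref{hyp:elem} hold, and assume that there is no catalyst. Then $\kappa\le2$, and every stationary disturbance satisfies
\begin{equation}\label{eq:conv}
  \left|\eta_z^2-1/\bar x_j\right|\le\eta_z\eta_w .
\end{equation}
For the network $\emptyset\to\X{1}\to\emptyset$, we have $\kappa=2$.
\end{theorem}
\begin{proof}
Let $\theta<1$ be of either sign, and let $r:=\sqrt{1-\theta}$. By Lemma \ref{lem:pos}, there is a basis $u_1,\ldots,u_d$, orthonormal for $W$, such that $P_\theta u_a=\alpha_aWu_a$ with $0\le\alpha_a\le1$. It satisfies $\sum_au_au_a^{\T}=W^{-1}$. Set $s_a:=(c^{\T}u_a)^2$ and $t_a:=|B^{\T}Wu_a|^2$. Evaluating \eqref{eq:ric} and Lemma \ref{lem:pos}(b) at $u_a$ gives
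\[
  2\alpha_au_a^{\T}WAu_a+s_a+\theta\alpha_a^2t_a=0,\qquad 2u_a^{\T}WAu_a+s_a+t_a\le0 .
\]
Eliminating $u_a^{\T}WAu_a$, we get $\alpha_a(1-\theta\alpha_a)t_a\le(1-\alpha_a)s_a$. Moreover, $1-\theta\alpha_a>0$ and
\[
  1-\theta\alpha-(1+r)^2\alpha(1-\alpha)=\big(1-(1+r)\alpha\big)^2\ge0 .
\]
Hence $\alpha_a^2t_a\le s_a/(1+r)^2$, and summing over $a$ yields
\[
  \tr(B^{\T}P_\theta W^{-1}P_\theta B)\le\frac{c^{\T}W^{-1}c}{(1+r)^2}=\frac{\sigma^2}{v_j(1+r)^2}.
\]
The number $\bar x_jv_a=M_{ja}$ is the mean time spent in state $j$ by a molecule started in state $a$, which is largest for $a=j$. Thus $\Sigma=\Delta\preceq v_jW^{-1}$, and the trace in \eqref{eq:excess} is at most $\sigma^2/(1+r)^2$. Consequently,
\begin{equation}\label{eq:curve}
  \theta\beta_\theta\le\theta\sigma^2+\frac{\theta^2\sigma^2}{(1+r)^2}=2(1-r)\sigma^2 .
\end{equation}
Letting $\theta\uparrow1$ gives $\kappa\le2$. Together with \eqref{eq:stat}, the bound \eqref{eq:curve} also gives
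\[
  (1-r^2)\eta_z^2-2(1-r)\sigma^2\le\eta_w^2\qquad\textnormal{for all }r>0 .
\]
Large values of $r$ exclude $\eta_z=0$. The choice $r=\sigma^2/\eta_z^2$ then yields \eqref{eq:conv}.

For one species with degradation rate $\delta$, we have $P_\theta=c^2/(\delta(1+r))$ and $D=2\delta\bar x$, so that $\beta_1=2\sigma^2$.
\end{proof}

The inequality \eqref{eq:conv} also limits what a controller can achieve. To hold any species of a conversion network at the Fano factor $\varphi:=\bar x_j\eta_z^2$ by acting on the inflows, one needs $\eta_w^2\ge(1-\varphi)^2/(\varphi\bar x_j)$, even with exact knowledge of all the intermediates. This bound involves the external inputs only. In contrast, \eqref{eq:hnvp} applied to species $j$ involves the fluctuations of its immediate precursors.

\subsection{Cascades}

A \emph{cascade} has a single inflow $\emptyset\to\X{1}$, the output $j=d$, and arbitrary degradations. For each $i<d$, it has one further reaction, which is either $\X{i}\to\X{i+1}$ or $\X{i}\to\X{i}+\X{i+1}$.

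\begin{theorem}\label{th:casc}
Every cascade satisfying Assumption \ref{hyp:main} has $\kappa\le\zeta(3/2)$. No smaller constant is valid for all cascades.
\end{theorem}
\begin{proof}
Let $0<\theta<1$. Since $\beta_\theta=\tr(P_\theta D)$ and $\sigma^2=\tr(P_0D)$, it suffices to prove that
\begin{equation}\label{eq:each}
  \nu^{\T}P_\theta\nu\le\zeta(3/2)\,\nu^{\T}P_0\nu
\end{equation}
for each stoichiometric vector $\nu$. Such a vector is either $\pm e_i$ or, for a conversion step, $e_{i+1}-e_i$.

Fix $i$, and let $b:=e_i/v_i$ and $g:=g_i=\cO b$. Let $\tilde P$ be the stabilizing solution of \eqref{eq:ric} with $B$ replaced by $b$. As $i$ is a bottleneck, \eqref{eq:op} and \eqref{eq:neck} give $P_\theta\preceq\tilde P$. We apply Lemma \ref{lem:ent} to $\tilde P$, with $\phi$ replaced by
\[
  \tilde\phi(\omega):=|\hat g(\mathrm i\omega)|^2=\prod_{k=i}^d(1+\omega^2/A_{kk}^2)^{-1}.
\]
Bernoulli's inequality gives $\tilde\phi(\omega)^n\le\tilde\phi(\sqrt n\,\omega)$. By \eqref{eq:ell},
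\begin{equation}\label{eq:c1}
  b^{\T}\tilde Pb=\ell_0/\theta\le\zeta(3/2)\|g\|^2=\zeta(3/2)\,b^{\T}P_0b .
\end{equation}
This proves \eqref{eq:each} for $\nu=\pm e_i$.

Suppose now that step $i<d$ is a conversion. Then $g(0)=c^{\T}b=0$ and $\cO Ab=\dot g$, and the same argument gives $\ell_2\le\theta\zeta(5/2)\|\dot g\|^2$. We can write $\tilde\phi(\omega)=\E e^{-U\omega^2}$, where $U$ is a sum of independent exponential variables. Therefore
\[
  \|g\|^2=\frac{\E U^{-1/2}}{2\sqrt\pi},\qquad\|\dot g\|^2=\frac{\E U^{-3/2}}{4\sqrt\pi},
\]
and Jensen's inequality gives $\|g\|^6\le\|\dot g\|^2/(2\pi)$. By Lemma \ref{lem:ent},
\begin{equation}\label{eq:c2}
  (Ab)^{\T}\tilde PAb\le\Big(\zeta(5/2)+\frac{\zeta(3/2)^3}{6\pi}\Big)\|\dot g\|^2\le\zeta(3/2)\,(Ab)^{\T}P_0Ab,
\end{equation}
since the bracket is less than $2.3$. The vector $e_{i+1}-e_i$ is a multiple of $Ab+\delta_ib$, where $\delta_i\ge0$ is the degradation rate of species $i$. The cross terms satisfy $b^{\T}\tilde PAb\le0=\langle g,\dot g\rangle=b^{\T}P_0Ab$. Hence \eqref{eq:c1} and \eqref{eq:c2} prove \eqref{eq:each} in this case too.

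For optimality, take all steps catalytic with rate $\rho$, and set the inflow and degradation rates to one. Then $\bar x_i=1/v_i=\rho^{i-1}$ and $D=2\Delta$, while the $g_i$ and $f=g_1$ do not depend on $\rho$. As $\rho\to\infty$, we have $\sigma^2=2\sum_i\rho^{1-i}\|g_i\|^2\to2\|f\|^2$. Also $\beta_1\ge2B^{\T}P_1B$, as $B=e_1$. By Lemma \ref{lem:ent},
\[
  \liminf_{\rho\to\infty}\kappa\ge\sum_{n\ge1}\frac1n\,\frac{\int(1+\omega^2)^{-nd}\d\omega}{\int(1+\omega^2)^{-d}\d\omega}.
\]
Since $\int(1+\omega^2)^{-m}\d\omega\sim\sqrt{\pi/m}$, the $n$-th term tends to $n^{-3/2}$ as $d\to\infty$. Fatou's lemma concludes the proof.
\end{proof}

Thus, in a gene expression cascade of any length, no regulation of the transcription rate can raise $\eta_z^2$ above $\eta_w^2+2.62\,\sigma^2$.

\section{Concluding statements}

For the networks considered here, a disturbance that observes the molecules multiplies the intrinsic noise term by a computable factor. For single-species outputs and the four standard reaction types, with all species degrading, this factor is bounded over the rates exactly when no catalyst can be bypassed. The best constant in Theorem \ref{th:bounded} lies between $\zeta(3/2)$ and $73$, and its value remains open. The proofs rely on the nonnegativity of the output, which makes the Riccati feedback a valid propensity. Signed outputs, disturbances acting on first-order rates, and the design of controllers that minimize $\kappa$ are not covered and would require other arguments.

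\end{document}
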